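# Likelihood in Learned Discrete Diffusion: Hidden Memory and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the likelihood of a learned discrete diffusion model can be estimated. If a network has excess training loss $\varepsilon$, the loss estimates the model's negative log-likelihood with mean error at most $\varepsilon$. We prove that this is minimax optimal, including the constant. On sequences of length $L$, every estimator using $\exp(L^{a})$ forward passes has worst-case error $\varepsilon-o(1)$, for an absolute constant $a>0$ and all $\varepsilon\le L^a$. If one-way permutations exist, the same holds for efficient estimators that read the network itself. These results cover masked diffusion and binary uniform diffusion.

The reason is that a masked diffusion sampler can store information and later erase it, although it never changes a token. As a result, it can generate every efficiently samplable distribution, padded with independent fair coins. We also measure this hidden memory sharply. With one expert call per forward pass, masked diffusion competes with the best of $N=2^k$ experts at regret $(2+o(1))\log N\,\log\log(L/k)$, and this is optimal. Autoregressive models and the training loss incur regret linear in $L$.

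## 1 Introduction

Discrete diffusion models generate text by reversing a corruption process (Lou et al., 2024; Sahoo et al., 2024; Shi et al., 2024; Nie et al., 2025). Their likelihoods are needed to report perplexity, to compare them with autoregressive models, and to align them with preferences (Zhu et al., 2025). In practice, the training loss is used in place of the likelihood.

Jeon et al. (2025) gave an information-theoretic basis for this practice. Their I-MDSE and I-MDCE identities show that the denoising score entropy (DSE) and denoising cross-entropy (DCE) losses integrate exactly to the negative log-likelihood (NLL) when the score is exact. A learned network, however, need not represent the conditionals of any distribution. Its loss is then only an upper bound on the NLL of the model that it defines. This leaves open how much the loss can miss for an efficient network, and whether a better estimator can recover the difference.

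We answer both questions. The starting point is that the unmasking order can serve as memory. We construct a block of tokens that holds a bit during generation and whose final content is independent of that bit. It follows that the standard random-order sampler, without remasking, can generate any efficiently samplable distribution together with independent coin flips (Theorem 3.2).

We then use this memory to solve the estimation problem. At excess loss $\varepsilon$, the minimax error of efficient likelihood estimation is $\varepsilon\pm o(1)$, and the training loss attains it (Theorems 3.4 and 3.5). The lower bound holds even for constant $\varepsilon$, and even when the model samples the data distribution almost perfectly. Importance weighting, particle methods and learned proposals therefore cannot improve the worst-case guarantee.

Finally, we drop the accuracy assumption. If one-way functions exist, one cannot tell whether a model's own sample has perplexity near $1$ or near the vocabulary size (Theorem 4.1). We also find the exact asymptotic cost of keeping a latent variable in the unmasking order, with no padding (Theorem 4.2). This yields a single polynomial-time model with perplexity $1+o(1)$ on every string that has a short, fast program. Under the same assumption, no efficient autoregressive model has this property (Corollary 4.4).

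## 2 Preliminaries

Logarithms are natural. The vocabulary $\mathcal X$ has size $q\ge2$ and contains two tokens called $\pm1$, which also represent bits. We write $U_n$ for the uniform law on $\{\pm1\}^n$ and $x^S$ for the tokens of $x$ at the positions in $S$.

### 2.1 Masked Diffusion and Its Likelihood

A *denoiser* $c$ maps a partial sequence $x^S$ to distributions $c_i(\cdot\mid x^S)$ on $\mathcal X$, one for each $i\notin S$. One such evaluation is a *forward pass*. The reverse process reveals positions in a uniformly random order $\sigma$ and draws each token from $c$ (Ou et al., 2025; Zheng et al., 2025). Its output law is

$$
p_c(x)=\mathbb E_\sigma\, w(x,\sigma),\qquad w(x,\sigma)=\prod_{j=1}^L c_{\sigma(j)}\big(x^{\sigma(j)}\mid x^{\sigma(<j)}\big).
$$

The *perplexity* of $x$ is $p_c(x)^{-1/L}$. Ou et al. (2025) showed that the DCE loss equals

$$
\mathcal L(x)=\mathbb E_\sigma[-\log w(x,\sigma)].
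$$

By Jensen's inequality, $\mathcal L(x)\ge-\log p_c(x)$.

### 2.2 Uniform Diffusion and Score Entropy

In binary uniform diffusion, each bit flips at rate one during $[0,T]$, where $T>0$ is fixed. The model starts from $U_L$ at time $T$ and runs backward, flipping bit $i$ at a learned rate $c_i(x,t)>0$. We again write $p_c$ for its output law.

Let $r_i=p_{t|0}(x_t^{\oplus i}\mid x)/p_{t|0}(x_t\mid x)$, where $x_t^{\oplus i}$ is $x_t$ with bit $i$ flipped. The DSE bound of Lou et al. (2024) is

$$
\mathcal L(x)=\int_0^T\mathbb E\sum_i\big(c_i-r_i\log c_i+r_i\log r_i-r_i\big)\,dt+D_{\rm KL}\big(p_{T|0}(\cdot\mid x)\,\|\,U_L\big)\ \ge\ -\log p_c(x). \tag{1}
$$

### 2.3 Excess Loss and Efficient Estimation

For a data distribution $P$, the *excess loss* in either model is

$$
\varepsilon(P,c)=\mathbb E_P\mathcal L-H(P)=D_{\rm KL}(P\|p_c)+\mathbb E_P[\mathcal L+\log p_c]. \tag{2}
$$

An *estimator* is a randomized algorithm that receives $x\sim P$, has access to $c$, and outputs a number $\widehat E$. Its *error* is $\mathbb E|\widehat E+\log p_c(x)|$. By (2), the loss itself has error at most $\varepsilon(P,c)$.

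We use three published results. In the first two, security is against polynomial-size circuits.

- **(F1)** If one-way functions exist, then for fixed $q$ and $\gamma>0$ there is a polynomial-time map $\{0,1\}^{\lceil L^\gamma\rceil}\to\mathcal X^L$ whose output on a uniform seed is indistinguishable from uniform (Håstad et al., 1999).
- **(F2)** If one-way permutations exist, then for even $d$ there are polynomial-time maps $f,g:\{0,1\}^d\to\{0,1\}^d$ such that $f$ is a permutation and $(g(s),f(s))$ is indistinguishable from uniform (Blum and Micali, 1984; Yao, 1982; Goldreich and Levin, 1989).
- **(F3)** If infinitely-often one-way functions do not exist, then every polynomial-time samplable family $(D_L)$ has a randomized polynomial-time algorithm that, given $x\sim D_L$, approximates $D_L(x)$ within a factor of two with probability $1-o(1)$ (Impagliazzo and Luby, 1989; Impagliazzo and Levin, 1990).

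## 3 Likelihood in Learned Discrete Diffusion

We first show what a learned sampler can hide, and then derive the optimal estimation error. Proofs are in Appendix C.

### 3.1 Hidden Memory: A Universality Theorem for Masked Diffusion

**A self-erasing cell.** Let $\nu_{B,h}$ be uniform on the strings in $\{\pm1\}^B$ whose sum has absolute value at most $h$. Suppose that a block emits tokens with running sums

$$
\beta,\ 2\beta,\ \beta,\ 2\beta,\ \dots,\ \beta,\ 0,\qquad \beta\in\{\pm1\}.
$$

The denoiser can read $\beta$ at every intermediate step. The tokens land in random positions, so the finished block has law $\nu_{B,0}$ for either value of $\beta$. The next lemma extends this to nearly uniform blocks.

**Lemma 3.1 (Self-Erasing Cell).** *Let $B,h$ be even with $0\le h\le B-4$. There is a polynomial-time denoiser on $B$ positions, depending only on the number and sum of the revealed tokens, such that:*

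1. *The first token generated is a fair sign $\beta$.*
2. *Whenever between $1$ and $B-h-1$ tokens are revealed, their sum has sign $\beta$.*
3. *The final string has law $\nu_{B,h}$ and is independent of $\beta$.*

Several cells can hold the random seed of an arbitrary sampler.

**Theorem 3.2 (Universality).** *Let $P$ be the output law of any map $G:\{0,1\}^k\to\mathcal X^n$ on a uniform seed, and let $0<\eta<1/2$. There are $m=O(n^3k^4/\eta^3)$ and a denoiser $c$ on $n+m$ positions with*

$$
\mathrm{TV}(p_c,\ P\otimes U_m)\le\eta .
$$

*A forward pass takes polynomial time and makes at most one call to $G$.*

The padding is part of the output, and it carries almost no information about the seed. Appending independent coins gives an autoregressive model no such power, since its first $n$ conditionals would already have to generate $P$.

**Hiding a model from the loss.** A further block lets us mix any model into the uniform one, while the loss is charged only for the mixture weight.

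**Lemma 3.3 (Hidden Mixture).** *Let $c'$ be a denoiser on $\{\pm1\}^n$, let $\pi\in[1/2,1]$ be rational, and let $0<\eta<1/2$. There are an even $B=\mathrm{poly}(n/\eta)$ and a denoiser $c$ on $n+B$ positions such that*

$$
\mathrm{TV}\Big(p_c,\ \big(\pi U_n+(1-\pi)p_{c'}\big)\otimes\nu_{B,0}\Big)\le\eta
$$

*and, for every $x\in\{\pm1\}^n$,*

$$
\mathbb E_{u\sim\nu_{B,0}}\,\mathcal L(x,u)\le n\log2+H(\nu_{B,0})+\log(1/\pi)+\eta .
$$

*A forward pass takes polynomial time and makes at most one call to $c'$.*

### 3.2 Minimax Optimality: The Training Loss as an Estimator

We can now state the main result. Every $o(1)$ term refers to $L\to\infty$.

**Theorem 3.4 (Minimax Optimality of the DCE Loss).** *There is an absolute constant $a>0$ such that the following hold for masked diffusion over any vocabulary.*

1. *For all $P$ and $c$, the average of $-\log w(x,\sigma)$ over $M$ independent orders has error at most $\varepsilon(P,c)+2/M$. It uses $ML$ forward passes.*
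2. *Let $0\le\varepsilon\le L^a$. Every estimator using at most $\exp(L^a)$ forward passes has error at least $\varepsilon-o(1)$ on some pair with $\varepsilon(P,c)\le\varepsilon$ and $\mathrm{TV}(p_c,P)=o(1)$.*
3. *If one-way permutations exist, there are such pairs with $c$ of polynomial size on which every polynomial-size estimator has error at least $\varepsilon-o(1)$, even when given the circuit of $c$.*

Part 1 is elementary. The content of the theorem is that no efficient method improves on it, however the method chooses its queries.

**From DCE to DSE.** The conclusion does not depend on masking.

**Theorem 3.5 (Minimax Optimality of the DSE Loss).** *Parts 2 and 3 of Theorem 3.4 also hold for binary uniform diffusion. They match the error bound $\varepsilon(P,c)$ of the loss (1).*

At $\varepsilon=0$ the loss is exact, as in the identities of Jeon et al. (2025). For $\varepsilon>0$ it is in general no longer exact, but it remains minimax optimal among efficient estimators.

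## 4 Beyond Accurate Denoisers: Hardness, Regret, and Perplexity

### 4.1 A Dichotomy for the Model's Own Samples

Without an accuracy assumption, the uncertainty covers the whole range of perplexities.

**Theorem 4.1 (Likelihood Dichotomy).** *Fix $q\ge2$, and let $X\sim p_c$ be a sample from a masked diffusion model.*

1. *If one-way functions exist, there is a polynomial-time denoiser with the following properties. The perplexity of $X$ is $1+o(1)$ with probability $\frac12-o(1)$, and at least $q-o(1)$ with probability $\frac12-o(1)$. No polynomial-size algorithm given $X$ and $c$ tells which case holds with probability above $\frac12+o(1)$.*
2. *If infinitely-often one-way functions do not exist, every polynomial-time denoiser has a polynomial-time estimator of $-\log p_c(X)$ with additive error at most $1$, with probability $1-o(1)$.*

Always guessing $\sqrt q$ approximates the perplexity of $X$ within a factor $(1+o(1))\sqrt q$ with high probability. Part 1 rules out every factor $q^{1/2-\delta}$ with $\delta>0$.

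### 4.2 The Exact Cost of Hidden Memory

We now remove the padding and ask how much likelihood it costs to keep a latent variable in the order.

Let $(P_s)_{s\in\{0,1\}^k}$ be distributions on $\mathcal X^L$, called *experts*. A *call* to expert $s$ returns its exact conditionals given $x^S$, with arbitrary values if $P_s(x^S)=0$. A *scheme* is a deterministic algorithm that computes a denoiser from such calls. Its *regret* is

$$
\sup_{(P_s),\,x}\ \log\frac{\max_sP_s(x)}{p_c(x)} .
$$

Bayesian averaging has regret $k\log2$, but it calls all $2^k$ experts.

**Theorem 4.2 (Sharp Regret of Masked Diffusion).**

1. *If $\log_2L\le k\le L/512$, there is a polynomial-time scheme with one call per forward pass and regret at most*
$$
2\log(2^kL)\,\log\log\frac Lk+O\Big(k+\frac{k\log q}{\log(L/k)}\Big).
$$
2. *As $L/k\to\infty$, every scheme with at most $Q$ calls per forward pass, where $1\le Q\le2^{k-2}$, has regret at least*
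$$
(2-o(1))\,\log\frac{2^{k-1}}{Q}\,\log\log\frac Lk .
$$
3. *If $-\log p_c$ is replaced by the DCE loss, or by the NLL in any fixed order, every such scheme has regret at least $(1-Q2^{-k})L\log q$.*

In particular, suppose that $\log L\ll k\ll L$, $\log q=O(\log(L/k))$ and $Q=2^{o(k)}$. Then the optimal regret against $N=2^k$ experts is

$$
(2+o(1))\,\log N\,\log\log(L/k).
$$

The lower bound rests on a time-integral inequality for the information in a mask. Give each position an arrival time $T_i\in[0,1]$ and put $S_t=\{i:T_i\le t\}$. For a law $\Pi$ of the arrival times, let $\Pi_t$ be the law of $S_t$. Let $\mathsf U$ be uniform on $[0,1]^L$.

**Lemma 4.3 (Information in the Unmasking Order).** *For each $\alpha\in(0,1)$ there is $C_\alpha\ge1$ such that, for every $L$ and every $\Pi$ with bounded density,*

$$
\int_0^1\omega(t)\,D_{\rm KL}(\Pi_t\|\mathsf U_t)\,dt\le D_{\rm KL}(\Pi\|\mathsf U),
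$$

*where $\omega(t)=\dfrac{\alpha^2}{u\,(C_\alpha+\log(1/u))}$ and $u=\min(t,1-t)$.*

### 4.3 Comparing Perplexities: An Application

Taking the experts to be programs separates the true perplexity from both the training loss and autoregressive perplexity.

**Corollary 4.4 (A Universal Masked Diffusion Model).** *Fix $q\ge2$ and an efficient universal machine.*

1. *For every polynomial $t$, one polynomial-time denoiser has perplexity $1+o(1)$ on all strings printed within $t(L)$ steps by a program shorter than $L/\log L$ bits.*
2. *If one-way functions exist, then for some polynomial $t$ there is a samplable distribution on these strings under which every polynomial-size denoiser has expected DCE loss at least $(1-o(1))L\log q$. The same bound holds for the cross-entropy of every polynomial-size autoregressive model.*
3. *Given a denoiser circuit and a string, it is NP-hard to distinguish perplexity $1+o(1)$ from perplexity $q$.*

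## 5 Conclusion

A learned masked diffusion model can keep a latent variable in its unmasking order and leave no trace of it in the output. This makes its likelihood far more expressive than its training loss, and it also makes the difference impossible to recover efficiently in the worst case. Any estimator with a better guarantee than the training loss must use more about the network than its excess loss.

## Appendix A Related Works

**Likelihoods of discrete diffusion models.** The closest work is Jeon et al. (2025). Casado Noguerales et al. (2026) extend its identities to arbitrary model rates. The average over orders goes back to Uria et al. (2014), and it is commonly called intractable because it has $L!$ terms (e.g., He et al., 2026). We prove lower bounds for approximating it. Turok et al. (2026) compute exact likelihoods for deterministic unmasking rules, which define a different distribution from $p_c$. Importance weighting (Burda et al., 2016) tightens the loss, and Chatterjee and Diaconis (2018) determine its sample size. Our lower bounds apply to all estimators.

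**Expressive power.** Kearns et al. (1994) distinguish generating a distribution from evaluating it. Lin et al. (2021) show that latent variables make autoregressive models more expressive and harder to score. Kim et al. (2025) show that conditionals in a random order can be computationally hard. Jiang et al. (2026) simulate samplers with diffusion language models using scratch tokens, and use remasking or revision to reuse that space. Theorem 3.2 erases the seed without either operation.

**Borrowed ideas.** Using pseudorandomness to hide a probability is standard. The use of padding resembles catalytic computation (Buhrman et al., 2014). The tables in Appendix C.6 are a multiscale form of the tribes function (Ben-Or and Linial, 1985). Lemma 4.3 combines a Hardy-type $L\log L$ argument with the usual tensorization of relative entropy.

## Appendix B Discussion and Limitations

**Conceptual Intuition.** For an exact denoiser, the order is independent of the output. For a general denoiser, the orders that produce a given string can form a tiny set that is hard to find. The sampler reaches this set easily, because it chooses the string to suit the order. An estimator is given the string and must solve the inverse problem.

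**Limitations.** These are worst-case results, and we do not claim that training finds our denoisers. The estimator sees a sample but not the trajectory that produced it. The query bound in Theorem 3.4 is $\exp(L^a)$, whereas dynamic programming over subsets computes $p_c(x)$ with $2^L$ passes. Theorem 3.5 is proved for binary tokens. The two hypotheses of Theorem 4.1 are complementary only up to the usual uniformity and infinitely-often distinctions.

## Appendix C Proofs of Theorems

We repeatedly use the following observation.

**(★)** Suppose that a denoiser treats all positions of a block of signs alike, and sees the block only through the number and sum of its revealed tokens. The relative order of the block's positions is then uniform and independent of the rest of the run, including the sequence of tokens that the block emits. Given the rest of the run, the finished block is therefore uniform among strings with its sum.

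On inputs not covered by a construction, the denoiser outputs a fair sign.

### C.1 Lemma 3.1 and Theorem 3.2

Let $j$ be the number of revealed tokens in the cell and $y$ their sum. The first $B-h$ tokens are generated as follows.

- If $j=0$, emit a fair sign.
- If $j$ is odd and $j<B-h-1$, emit $\operatorname{sign}(y)$.
- If $j$ is even and positive, or $j=B-h-1$, emit $-\operatorname{sign}(y)$.

The running sums are $\beta,2\beta,\dots,\beta,0$, which gives parts 1 and 2 of the lemma.

Draw the last $h$ tokens from the exchangeable law on $\{\pm1\}^h$ whose sum is distributed as the sum under $\nu_{B,h}$. This law exists because $B$ and $h$ are even. By exchangeability, its predictive probabilities depend only on $(j,y)$. They are ratios of explicit sums with at most $h+1$ terms. The total sum has the required law and is independent of $\beta$, so (★) gives part 3.

For the theorem, put $z=\lceil4nk/\eta\rceil$, $B=2z^3$ and $h=2z^2$. Use $k$ cells as padding, so $m=kB$. Their first signs form a uniform seed $s$. Call a cell *live* when between $1$ and $B-h-1$ of its tokens are revealed. At a content position $i\le n$, the denoiser reads $s$ and emits $G(s)^i$ if all cells are live. Otherwise it emits a fair sign.

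The number of positions of a given cell that precede $i$ is uniform on $\{0,\dots,B\}$. The content therefore equals $G(s)$ except with probability at most

$$
nk\,\frac{h+2}{B+1}\le\frac{2nk}{z}.
$$

The padding has law $\nu_{B,h}^{\otimes k}$ and is independent of $s$. Hoeffding's inequality gives $\mathrm{TV}(\nu_{B,h},U_B)\le2e^{-h^2/(2B)}=2e^{-z}$. The total distance is at most $2nk/z+2ke^{-z}\le\eta$. ∎

### C.2 Lemma 3.3

Let $\gamma=\eta/(2n)$, and let $B$ be the least even integer that is at least $8n\log(1/\gamma)/\eta$. Call the $B$ new positions the *flag*.

**Construction.** The flag emits its tokens in time according to a mixture $\mu$. With probability $\pi$, the sequence is uniform among balanced sequences. With probability $1-\pi$, it is the *sorted* sequence of $B/2$ plus signs followed by $B/2$ minus signs.

The predictive probabilities of $\mu$ depend only on the counts so far:

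- If no minus has appeared, the counts determine the prefix.
- If all $B/2$ plus signs have appeared, the next token is a minus.
- Otherwise the sorted sequence is excluded, and the next token is drawn without replacement.

Thus $\mu$ defines a denoiser on the flag. Say that the flag is *up* in the first two cases. At the other $n$ positions, use $(1-\gamma)c'+\gamma U_1$ when the flag is up and $U_1$ when it is down.

**Time spent up.** The sorted sequence keeps the flag up throughout. In a uniform balanced sequence, the initial run of plus signs and the final run of minus signs each have mean length $(B/2)/(B/2+1)<1$. On average, fewer than four of its $B+1$ prefixes are up. Any given other position is then revealed while the flag is up with probability at most $4/B$.

**Output law.** By (★), the finished flag has law $\nu_{B,0}$ and is independent of the other tokens. In the sorted branch, those tokens are within $n\gamma\le\eta$ of $p_{c'}$ in total variation. In the uniform branch, they are within $4n/B\le\eta$ of $U_n$.

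**Loss.** For $u\sim\nu_{B,0}$ and a uniform order, the flag tokens appear as a uniform balanced sequence, independently of how they interleave with the other positions. Every balanced sequence has $\mu$-probability at least $\pi/\binom B{B/2}$. So the flag contributes at most $H(\nu_{B,0})+\log(1/\pi)$.

Each other token contributes $\log2$, plus at most $\log(1/\gamma)$ if the flag is up. The expected total of these extra terms is at most $4n\log(1/\gamma)/B\le\eta$. ∎

### C.3 Theorem 3.4

**Upper bound.** Assume that $\varepsilon(P,c)$ is finite, and fix $x$ in the support of $P$. The variable $Y=-\log w(x,\sigma)+\log p_c(x)$ satisfies $\mathbb Ee^{-Y}=1$. By Markov's inequality, the mean $\bar Y$ of $M$ independent copies satisfies $\Pr(\bar Y<-t)\le e^{-Mt}$. Hence

$$
\mathbb E|\bar Y|=\mathbb E\bar Y+2\,\mathbb E(-\bar Y)_+\le\mathcal L(x)+\log p_c(x)+2/M .
$$

Average over $x$ and apply (2).

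**The data.** Put $d=2\lceil5L^a\rceil$ and $\eta=d^{-4}$, so that $\varepsilon\le d/10$. If $\varepsilon\le\eta$, any exact model satisfies the claims. Otherwise define

$$
A=\Big\lceil\frac{2^d}{1+e^{2(\varepsilon-\eta)}}\Big\rceil,\qquad \rho=\frac A{2^d},\qquad \pi=\frac1{2(1-\rho)},\qquad \varepsilon_*=\frac12\log\frac{1-\rho}{\rho}.
$$

For large $d$ we have $2^{d/2}\le A\le2^{d-1}$, and so $\varepsilon-o(1)\le\varepsilon_*\le\varepsilon-\eta$.

Let $\Gamma$ be a permutation of $\{0,1\}^{2d}$. Write its input as $(y,s)$, reading $y$ as an integer below $2^d$. The set $R=\{\Gamma(y,s):y<A\}$ has density $\rho$. With $U_R$ the uniform law on $R$, put

$$
P_*=\tfrac12U_R+\tfrac12U_{R^c}=\pi U_{2d}+(1-\pi)U_R .
$$

Direct calculation gives

$$
D_{\rm KL}(P_*\|U_{2d})+\log\frac1\pi=\frac12\log\frac1{2\rho}+\frac12\log\frac1{2(1-\rho)}+\log\big(2(1-\rho)\big)=\varepsilon_* . \tag{3}
$$

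**The model.** Let $G(y',s)=\Gamma(y'\bmod A,\ s)$, where $y'$ has $2d$ bits. Its seed has $3d$ bits, and its output is within $2^{-d}$ of $U_R$. Apply Theorem 3.2 to $G$, and then apply Lemma 3.3 with weight $\pi$, both with accuracy $\eta$.

The resulting length is a fixed polynomial in $d$, so it is at most $L$ if $a$ is small enough. Pad to length $L$ with fair signs that the denoiser ignores. Let $P$ be the product of $P_*$ on the first $2d$ positions, $\nu_{B,0}$ on the flag, and fair signs elsewhere. The two results and (3) give

$$
\varepsilon(P,c)\le\varepsilon_*+\eta\le\varepsilon,\qquad \mathrm{TV}(p_c,P)=O(d^{-4}). \tag{4}
$$

A forward pass evaluates $\Gamma$ at most once and never evaluates $\Gamma^{-1}$.

**Reduction to a test.** Let $b=1$ if the first $2d$ tokens of $x\sim P$ lie in $R$, and $b=0$ otherwise. Then $b$ is a fair bit. Moreover $-\log P(x)=v_b$, where $v_0,v_1$ do not depend on $\Gamma$ and $v_0-v_1=2\varepsilon_*$.

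By (4), $\mathbb E_P|p_c/P-1|=O(d^{-4})$. Therefore $|\log p_c(x)+v_b|=O(d^{-2})$ outside an event of probability $O(d^{-2})$. Put $e_j=\min(|\widehat E-v_j|,2\varepsilon_*)$. Since $\varepsilon_*\le d$, the error of the estimator is at least $\mathbb Ee_b-O(1/d)$.

We always have $e_0+e_1\ge2\varepsilon_*$. Suppose that

$$
\big|\mathbb E[e_1\mid b=1]-\mathbb E[e_1\mid b=0]\big|=o(1). \tag{5}
$$

Then

$$
\mathbb Ee_b\ge\tfrac12\,\mathbb E[e_0+e_1\mid b=0]-o(1)\ge\varepsilon_*-o(1),
$$

as required. It remains to prove (5) in each setting.

**Bounded queries.** Choose $\Gamma$ uniformly at random, and include this choice in the expectations. Given $b$, the content is $\Gamma(\zeta)$, where $\zeta$ is independent of $\Gamma$ and uniform on a set of size at least $2^d$.

Equivalently, draw independently $\zeta$, a uniform string $\xi$ and a uniform permutation $\Gamma'$. Then exchange two values of $\Gamma'$ to obtain $\Gamma$ with $\Gamma(\zeta)=\xi$. The runs on content $\xi$ with $\Gamma$ and with $\Gamma'$ agree unless the latter queries $\zeta$ or $\Gamma'^{-1}(\xi)$. With $Q$ queries, this has probability at most $Q2^{-d}+Q2^{-2d}$.

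The run with $\Gamma'$ does not depend on $b$. Since $Q\le e^{d/10}$ and $e_1\le d$, this proves (5). Some fixed $\Gamma$ has error at least the average, which proves part 2.

**Bounded computation.** Take $f,g$ from (F2) and set $\Gamma(y,s)=(y\oplus g(s),f(s))$. This is a polynomial-time permutation, and $c$ contains no secret. Given either value of $b$, the seed $s$ is uniform and independent of $y$. So the content is indistinguishable from uniform in both cases. This proves (5) and part 3. ∎

### C.4 Theorem 3.5

Keep $d,\eta,\pi,G$ and $P_*$ from Appendix C.3, and let $P=P_*\otimes U_{L-2d}$. It suffices to construct rates that satisfy (4) and use at most one evaluation of $G$ per pass. The rest of that proof then applies unchanged.

Besides the $2d$ content bits, designate $3d$ seed bits and $B$ flag bits, where $B+1$ is the least power of two that is at least $6d^2/\eta$. The flag is *up* if it is a word of the Hamming code of length $B$. This code has density $1/(B+1)$, and every other word is one flip from exactly one codeword.

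Set $c_i=1+\lambda_i$. The extra rates $\lambda_i\ge0$ vanish except in four consecutive phases at the end of the reverse process. Each phase has length $\tau$, with $4\tau=\min(T,\eta/L)$. The nonzero extra rates are as follows.

1. If the flag is down, the unique flip that raises it has extra rate $\log(1/\pi)/\tau$.
2. If the flag is up, each content bit that differs from $G(\text{seed})$ has extra rate $d/\tau$.
3. If the flag is up, each seed bit has extra rate $d/\tau$.
4. If the flag is up, each flag bit has extra rate $d/(B\tau)$.

**Output law.** The state is uniform when phase 1 begins. Except with probability $O(\eta)$, the flag is then down and no rate-one flip occurs afterward.

Phase 1 raises the flag with probability $1-\pi$, independently of the state. If it does not, nothing else changes. If it does, then except with probability $O(de^{-d})$, phase 2 writes $G(\text{seed})$, phase 3 refreshes every seed bit, and phase 4 lowers the flag.

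In both branches, the final flag is a uniform non-codeword independent of the other bits. Hence $\mathrm{TV}(p_c,P)=O(\eta)$.

**Loss.** The rates $c_i\equiv1$ are the exact score of $U_L$. For them, the I-MDSE decomposition (Jeon et al., 2025, Theorem 3.2) states that (1) equals $L\log2$ for every $x$.

Adding $\lambda_i$ changes the integrand by $\lambda_i-r_i\log(1+\lambda_i)\le\lambda_i$. Under $P$, the flag is uniform at every forward time. Therefore

$$
\mathbb E_P\mathcal L\le L\log2+\log\frac1\pi+\frac{d(5d+1)}{B+1}\le L\log2+\log\frac1\pi+\eta .
$$

Together with (3), this proves (4). ∎

### C.5 Theorem 4.1

**Part 1.** Use $k=\lceil L^{1/4}\rceil+1$ cells from Lemma 3.1, with $h=0$ and $B=2\lceil\sqrt L\rceil$. This leaves $n=L-O(L^{3/4})$ content positions. The first cell stores a mode $\beta$. The others store a seed $s$ for a generator $G$ from (F1).

At content position $i$, emit $G(s)^i$ if all cells are live and $\beta=+1$. Otherwise emit a uniform token.

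Let $D$ be the set of content positions revealed while some cell is not live. Each position lies in $D$ with probability at most $2k/(B+1)=o(1)$. By (★), the pair $(\beta,s)$, the set $D$ and the finished cells are independent.

Given $\beta=+1$, the content is $G(s)$ with the positions in $D$ replaced by uniform tokens. Given $\beta=-1$, it is uniform. The two conditional laws of $X$ are therefore indistinguishable.

In the first mode,

$$
H(X\mid\beta=+1)\le k(B+1)\log2+H(D)+\mathbb E|D|\log q=o(L).
$$

Since $p_c$ is at least half of this conditional law, $\mathbb E[-\log p_c(X)\mid\beta=+1]=o(L)$. By Markov's inequality, the perplexity is $1+o(1)$ with probability $1-o(1)$.

In the second mode, $p_c(X)$ is at most the marginal probability of its uniform content. That probability exceeds $Lq^{-n}$ with probability at most $1/L$. So the perplexity is at least $q-o(1)$ with probability $1-o(1)$.

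An algorithm that tells the two cases apart therefore predicts $\beta$, with at most $o(1)$ additional error.

**Part 2.** A polynomial-time algorithm with fair bits samples a law within $2^{-L}$ of $p_c$ in total variation. As in Appendix C.3, the two probability mass functions have ratio $1+o(1)$ with probability $1-o(1)$. Apply (F3), and note that $\log 2<1$. ∎

### C.6 Theorem 4.2, Part 1

Put $b=\lfloor\log_2(L/k)\rfloor-6\ge3$, $r=\lceil k/b\rceil$ and $J=8b$. Then $rb\le k+\log_2L\le2k$. Write each expert index as $r$ digits in base $2^b$.

**Construction.** Designate one *clock* position, $r$ *early* tables and $r$ *late* tables. Each table has $2^b$ rows of $J+1$ positions. This uses

$$
2r\,2^b(J+1)+1\le34k\,2^b+1\le L
$$

positions. They carry ordinary data tokens, and only their masks are used for decoding.

If $|S|<r$ or $|S|\ge L-r$, output uniform tokens. Otherwise decode an index and return the conditionals of that expert, using the following rule.

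- If the clock is masked, digit $i$ is the row of early table $i$ with the longest fully revealed prefix.
- If the clock is revealed, digit $i$ is the row of late table $i$ with the longest fully masked prefix.

Ties and invalid indices are resolved arbitrarily.

**An event that selects expert $s$.** The digits of $s$ select one row in each table. Call the first position of a selected row an *anchor*. Require that the early anchors are the first $r$ positions of the order and the late anchors are the last $r$. This has probability

$$
\frac{(r!)^2(L-2r)!}{L!}\ge\Big(\frac r{eL}\Big)^{2r}.
$$

Given this, order the other positions by independent uniform times in $(0,1)$. Put $M=2^{b+1}J$ and $\tau_j=M^{-1/j}$ for $1\le j\le J$. For $b\ge3$ we have $M\le(4/3)^{8b}$, so $\tau_J\ge3/4$. Require also:

1. The time of the clock lies in $[1/4,3/4]$.
2. In each selected early row, position $j+1$ has time at most $\tau_j$, for all $j\le J$.
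3. In each other early row and for each $j\le J$, some position among the first $j$ has time greater than $\tau_j$.
4. Conditions 2 and 3 hold for the late tables, with every time $t$ replaced by $1-t$.

Let $H_J=\sum_{j\le J}1/j$. In one table, condition 2 has probability $M^{-H_J}$. By a union bound, condition 3 has probability at least $1-2^bJ/M=1/2$. All these conditions concern disjoint positions. The whole event $E_s$ therefore satisfies

$$
-\log\Pr(E_s)\le2r\log\frac{eL}r+\log2+2r\,(H_J\log M+\log2).
$$

Here $\log(eL/r)=O(b)$ and $H_J\log M=b\log2\,\log b+O(b)$. Hence

$$
-\log\Pr(E_s)\le2\log(2^kL)\,\log\log(L/k)+O(k). \tag{6}
$$

**Decoding on $E_s$.** Consider the step that reveals a non-anchor position with time $t$. If the clock is masked, then $t\le3/4$. Let $j$ be least with $t\le\tau_j$. Each selected early row has a revealed prefix of length at least $j$, and every other early row has a shorter one. So the decoded index is $s$.

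If the clock is revealed, then $1-t<3/4$. The same argument applies to masked prefixes in the late tables.

Thus all but $2r$ factors of $w(x,\sigma)$ are the conditionals of $P_s$, and the others equal $1/q$. The chain rule gives $w(x,\sigma)\ge q^{-2r}P_s(x)$ on $E_s$. Hence

$$
p_c(x)\ge\Pr(E_s)\,q^{-2r}P_s(x).
$$

Combine this with (6) and $r=O(k/\log(L/k))$. ∎

### C.7 Lemma 4.3

**One position.** Let $f$ be the density and $F$ its distribution function. Define

$$
\lambda(t)=F(t)/t,\qquad \varphi(v)=v\log v-v+1,\qquad \psi(v)=\alpha v+1-\alpha-v^\alpha .
$$

Both $\varphi$ and $\psi$ are nonnegative. Since $(F\log\lambda)'=f\log\lambda+f-\lambda$ almost everywhere,

$$
\int_0^{1/2}f\log\lambda=\tfrac12\varphi\big(\lambda(\tfrac12)\big)+\int_0^{1/2}(\lambda-1)\ \ge\ \int_0^{1/2}(\lambda-1).
$$

Apply Young's inequality $fy\le\varphi(f)+e^y-1$ with $y=\alpha\log\lambda$. This gives

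$$
\int_0^{1/2}\psi(\lambda)\le\int_0^{1/2}\varphi(f). \tag{7}
$$

Write $\mathrm{kl}$ for binary relative entropy. For $t\le1/2$, the bound $\varphi(v)\le(v-1)^2$ gives

$$
\frac{\mathrm{kl}(F(t)\|t)}t=\varphi(\lambda)+\frac{1-t}t\,\varphi\Big(\frac{1-F(t)}{1-t}\Big)\le\varphi(\lambda)+2t(\lambda-1)^2 .
$$

Choose $\Lambda\ge1$ such that $\psi(v)\ge\alpha^2v$ for all $v\ge\Lambda$.

- If $\lambda\ge\Lambda$, use $\lambda\le1/t$. The right side is at most $\lambda(\log(1/t)+2)\le\alpha^{-2}(\log(1/t)+2)\,\psi(\lambda)$.
- If $\lambda\le\Lambda$, the right side is at most $2(\lambda-1)^2=O_\alpha(\psi(\lambda))$. Indeed, $\psi(v)/(v-1)^2$ extends to a positive continuous function on $[0,\Lambda]$.

For large enough $C_\alpha$, we obtain $\omega(t)\,\mathrm{kl}(F(t)\|t)\le\psi(\lambda(t))$ on $(0,1/2]$. Integrate and apply (7). Adding the same bound for the reflected density gives

$$
\int_0^1\omega(t)\,\mathrm{kl}(F(t)\|t)\,dt\le\int_0^1\varphi(f)=\int_0^1f\log f. \tag{8}
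$$

**Many positions.** Let $f_i$ and $F_i$ be the conditional density and distribution function of $T_i$ given $T_1,\dots,T_{i-1}$. The chain rule gives

$$
D_{\rm KL}(\Pi\|\mathsf U)=\sum_i\mathbb E\int f_i\log f_i .
$$

The indicators $\mathbf 1\{T_j\le t\}$ with $j<i$ are functions of those times. So the chain rule and convexity give

$$
D_{\rm KL}(\Pi_t\|\mathsf U_t)\le\sum_i\mathbb E\,\mathrm{kl}(F_i(t)\|t).
$$

Apply (8) to each term. ∎

### C.8 Theorem 4.2, Parts 2 and 3

Draw independently a uniform function $G':\{0,1\}^k\to\mathcal X^L$, a uniform index $s$ and a uniform string $x$. Let $G$ agree with $G'$, except that $G(s)=x$. The experts are the point masses at the values of $G$, so the best expert gives $x$ probability one. Let $c$ and $c'$ be the denoisers that the scheme computes from $G$ and $G'$.

Call a proper subset $S$ *informed* if the pass on $x^S$, run with $G'$, calls expert $s$. The full set counts as uninformed. Since $s$ is independent of $(G',x)$,

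$$
\Pr(S\text{ is informed})\le Q2^{-k}\quad\text{for every fixed }S. \tag{9}
$$

At an uninformed proper subset, $c$ and $c'$ agree.

**Part 3.** Fix an order. At each step, the next token is uniform and independent of $(G',s,x^S)$. These variables determine both $c'$ and whether $S$ is informed. An uninformed step therefore has expected loss at least $\log q$, and every step has nonnegative loss. By (9), the expected total is at least $(1-Q2^{-k})L\log q$. Averaging over orders gives the claim for the DCE loss.

**Part 2.** Let $\ell=\mathbb E[-\log p_c(x)]$. It is at most the regret, and we may assume that it is finite. Let $\Pi$ be the law of the arrival times with density $w(x,\sigma)/p_c(x)$, where $\sigma$ is their order. Since $w\le1$,

$$
\mathbb E\,D_{\rm KL}(\Pi\|\mathsf U)\le\ell. \tag{10}
$$

We first show that most steps are informed under $\Pi$. Let $n(\sigma)$ count the uninformed steps, and let $W(\sigma)$ be the product of $q\,c'_i(x^i\mid x^S)$ over those steps. For fixed $\sigma$, revealing $x$ one token at a time shows that $\mathbb EW(\sigma)=1$. Also $w\,q^{n(\sigma)}\le W(\sigma)$, so

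$$
p_c(x)\,\mathbb E_\Pi q^{n(\sigma)}\le\mathbb E_\sigma W(\sigma).
$$

Taking logarithms and applying Jensen's inequality on both sides gives

$$
\mathbb E\,\mathbb E_\Pi n(\sigma)\le\ell/\log q\le2\ell .
$$

Let $g(t)$ be the overall probability that $S_t$ is informed when the times are drawn from $\Pi$. Under $\Pi$, the sorted times are independent of the order, and each spacing has mean $1/(L+1)$. Hence

$$
\int_0^1(1-g(t))\,dt\le\frac{2\ell+1}{L}. \tag{11}
$$

Next, being informed requires information in the mask. Put $K=\log(2^k/Q)$. Apply data processing to the event that $S_t$ is informed, on the joint space of $(G',s,x,S_t)$. By (9),

$$
\mathbb E\,D_{\rm KL}(\Pi_t\|\mathsf U_t)\ge g(t)K-\log2. \tag{12}
$$

Let $\delta=\sqrt{k/L}$. On $[\delta,1-\delta]$ we have $\omega\le1/\delta$, and

$$
\int_\delta^{1-\delta}\omega=2\alpha^2\log\frac{C_\alpha+\log(1/\delta)}{C_\alpha+\log2}\ge2\alpha^2\log\log\frac Lk-O_\alpha(1).
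$$

Lemma 4.3 and (10)–(12) now give

$$
\ell\ge(K-\log2)\Big(2\alpha^2\log\log\frac Lk-O_\alpha(1)\Big)-\frac K{\delta L}(2\ell+1).
$$

Here $K/(\delta L)\le\delta\to0$ and $K-\log2\ge\log2$. Let $L/k\to\infty$ and then $\alpha\to1$. ∎

### C.9 Corollary 4.4

**Part 1.** Let $k=\lceil L/\log L\rceil$, and index the programs of length less than $k$ by $k$-bit strings. If a program prints a string in $\mathcal X^L$ within $t(L)$ steps, its expert is the point mass at that string. All other experts are uniform. Theorem 4.2 gives NLL $O(k\log\log(L/k))=o(L)$ on each such string.

**Part 2.** Take a generator from (F1) with seed length $\lceil\sqrt L\rceil$. For a suitable polynomial $t$, its outputs are among the strings of part 1.

For every denoiser and every order, $\sum_xw(x,\sigma)=1$. So for uniform $x$, the event $w(x,\sigma)\ge Lq^{-L}$ has probability at most $1/L$. For a polynomial-size denoiser this event is efficiently testable. Its probability under the generator is therefore $o(1)$, whether the order is random or fixed. Since $w\le1$,

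$$
\mathbb E[-\log w]\ge(1-o(1))(L\log q-\log L).
$$

A random order gives the DCE loss. The left-to-right order gives the claim for autoregressive models.

**Part 3.** Given a formula on $k$ variables, with $k$ large, put $L=512k^2$. Let $P_s$ be the point mass at the all-$(+1)$ string if $s$ satisfies the formula, and uniform otherwise. Apply the scheme of Appendix C.6.

If the formula is satisfiable, that string has perplexity $1+o(1)$. If it is not, the denoiser always outputs uniform tokens, and the perplexity is exactly $q$. ∎
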